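# On the unavoidable bias of convergent Elo-type rating systems for multiple round-robin tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report asks whether the Elo formula can be modified so that mean ratings converge to the true strengths for every league and calendar. We allow any zero-sum rule, deterministic or random, in which the winner takes a bounded nonnegative stake depending continuously on the rating difference. The mean stake is assumed positive, with Elo's behaviour at infinity. The rating difference of two isolated players is assumed to have a limit law, reached uniformly from bounded initial values.

No such rule works, whatever the strictly increasing win probability curve. For all but countably many $p$, there are leagues with two levels of strength, the strong beating the weak with probability $p$, in which the calendar of a multiple round-robin can bring the long-run mean end-of-season gap between a weak and a strong player close to any prescribed value.

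The answer changes on a ratio scale. Let the loser pay a fraction of his rating, given by a continuous function $[0,\infty]\to(0,1)$ of the ratio of the two ratings. This system is unbiased exactly when the fraction is constant and the win probabilities are those of Bradley and Terry.

**AMS Classification:** 60J05, 60J20, 62F07

**Key words:** Elo, bias, impossibility theorem, round-robin, Markov chain, Bradley–Terry model.

**Contents**

1. Introduction
2. Two players
3. Long matches and $N=3$ players
4. Round-robin tournaments for $N\gg1$
5. $N$ players on a ratio scale

## 1 Introduction

An Elo rating [7] never stops moving, but it is meant to be centred on the strength of the player. Krifa, Spinelli and Junca [9] examined this belief for players of constant strength. They conjectured that the mean rating difference of two players tends to their difference in strength. Their round-robin simulations suggested that ratings also settle around the strengths, and in the right order, in large leagues. They closed with two questions. What happens with another bonus function? Is there a "$G$ function" for $N$ players, giving the limit of the mean ratings from the win probabilities?

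The logistic formula is now understood to be biased. There is numerical evidence in [4], there are upper bounds in [4, 13], and [6] gives a general small-step expansion. The schedule is known to matter when the game is intransitive [8] or when opponents are chosen according to their ratings [12]. These works analyse a given update. They leave open whether a better update could be exact, which is the question treated here.

- On the Elo scale, no rule satisfying (A1)–(A3) below is unbiased for all leagues and calendars. None has a $G$ function independent of the calendar, and none always sorts the players correctly in mean.
- On a ratio scale, within the class described in Section 1.3, exactly one family of rules and one win probability curve give unbiased ratings.

Sections 2 and 3 collect what is needed about two and three players. Section 4 proves the impossibility theorem, and Section 5 proves the classification on the ratio scale.

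### 1.1 Elo-type rules for 2 players

Suppose that player $i$ beats player $j$, and let $x=R_i-R_j$ be the rating difference before the game. The ratings become

$$R_i+U_x,\qquad R_j-U_x. \tag{1}$$

The *stake* $U_x$ may be random. It is drawn afresh at each game from a law that depends only on $x$. We write $u(x)=\mathbb E\,U_x$.

If two players only meet each other and the first wins with probability $p$, their rating difference is the Markov chain

$$D^{n+1}=\begin{cases}D^n+2U_{D^n}&\text{with probability }p,\\ D^n-2U_{-D^n}&\text{with probability }1-p.\end{cases} \tag{2}$$

A *convergent Elo-type rule* is a rule (1) with the following properties.

- **(A1)** $0\le U_x\le K$ for a constant $K$, and the law of $U_x$ is weakly continuous in $x$.
- **(A2)** $u>0$ everywhere, $\lim_{x\to+\infty}u(x)=0$ and $\liminf_{x\to-\infty}u(x)>0$.
- **(A3)** For each $p\in(0,1)$ there is a law $\pi_p$ such that $\mathbb E\,\varphi(D^n)\to\int\varphi\,d\pi_p$ for every bounded Lipschitz $\varphi$, uniformly for $D^0$ in bounded sets.

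The usual system is $U_x=K(1-b(x))$. Here the bonus function $b$ is a $C^1$ distribution function with $b'>0$ and $b(x)+b(-x)=1$. It satisfies (A1) and (A2). If $K\sup b'<1$, then (2) converges in law from every initial value, and two copies driven by the same results never move apart [4, Theorem 13 and Lemma 7]; see also [1]. These two facts give (A3).

### 1.2 The Bernoulli model and the round-robin season

There are $N$ players. Player $i$ beats player $j$ with probability $p_{ij}=1-p_{ji}\in(0,1)$, independently of the past. Elo's assumption is that

$$p_{ij}=b_*(\rho_i-\rho_j) \tag{3}$$

for some strengths $\rho_i$ and a strictly increasing curve $b_*:\mathbb R\to(0,1)$ with $b_*(x)+b_*(-x)=1$. We require no relation between $b_*$ and the rule.

In a *two-level league with parameter* $p>1/2$, each player is strong or weak. A strong player beats a weak one with probability $p$, and games within a level are fair. Such a league satisfies (3) as soon as $b_*$ takes the value $p$.

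A *season* is a finite ordered list of games in which all pairs meet the same positive number of times. It is thus a multiple round-robin, fixed in advance. The same season is repeated forever and ratings are updated after each game. We write $R^s$ for the ratings after $s$ seasons.

### 1.3 Main results

**Theorem 1.1 (Impossibility on the Elo scale)** *Consider a rule satisfying (A1)–(A3). For all but countably many $p\in(1/2,1)$, the following holds. Given $M,\varepsilon>0$, there is a two-level league with parameter $p$, with player 1 weak and player 2 strong, such that for every $x\in[-M,M]$ some season gives*

$$\limsup_{s\to\infty}\big|\mathbb E(R_1^s-R_2^s)-x\big|\le\varepsilon \tag{4}$$

*from all initial ratings.*

A strictly increasing $b_*$ takes uncountably many values. So, for every such rule and curve, there are leagues satisfying (3) exactly in which a weaker player is rated, in mean, arbitrarily far above a stronger one. Since the league is chosen before $x$, the limit of the mean ratings cannot be a function of the win probabilities and the total rating alone.

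**Remark 1.1** The obstruction can lie far from the usual range of the ratings. Take $b_*(x)=1/(1+e^{-x})$, and let the winner collect a stake of fixed law with probability $\delta e^{-x/2}$, for a small $\delta$. This is the square-root weighting used in Monte Carlo methods [15]. With $y=R-\rho$, player $i$ collects from $j$ with probability $\delta\sqrt{p_{ij}p_{ji}}\,e^{-(y_i-y_j)/2}$, so the dynamics is symmetric under $y\mapsto-y$. The symmetry is broken only because $\delta e^{-x/2}$ must be capped at 1 for enormous upsets. Accordingly, our proof uses the rule on the whole line and makes no expansion in $K$.

**The ratio scale** Ratings are now numbers $X_i\ge0$, which play the role of $10^{R_i/400}$. When $i$ beats $j$, player $j$ pays $a(X_i/X_j)X_j$ to player $i$, where $a:[0,\infty]\to(0,1)$ is continuous. Nothing is paid if $X_j=0$. The strengths are numbers $\gamma_i>0$, and $p_{ij}=w(\gamma_i/\gamma_j)$, where $w:(0,\infty)\to(0,1)$ is any function with $w(r)+w(1/r)=1$.

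The pair $(a,w)$ is *unbiased* if $\mathbb E X^s\to\gamma$ for all $N$, all strengths, all seasons and all initial ratings with $\sum X_i^0=\sum\gamma_i$.

**Theorem 1.2 (Classification on the ratio scale)** *Such a pair $(a,w)$ is unbiased if and only if $a$ is constant and $w(r)=r/(1+r)$. In that case, if $\beta=\frac{2a}{2-a}\cdot\frac{\max\gamma}{\min\gamma}<1$, then for every $N$, season and player $k$,*

$$\limsup_{s\to\infty}\mathbb E\,(X_k^s/\gamma_k-1)^2\le\frac{\beta}{1-\beta}. \tag{5}$$

The curve $r/(1+r)$ is the logistic curve written on the ratio scale. For constant $a$, the mean ratings follow an online form of the Markov chain behind fair-bets scores [5, 10] and Rank Centrality [11]. The "if" part is therefore an easy consequence of a known idea, and the contribution is the converse.

## 2 Two players

Assumptions (A1)–(A3) are in force in Sections 2 to 4.

### 2.1 Bounds for a match of any length

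**Proposition 2.1** *Fix $p\in(0,1)$. There are $c,C,\eta_0>0$ such that, for all $0<\eta\le\eta_0$, $n\ge1$ and $D^0=x$,*

$$\mathbb E\cosh(\eta D^n)\le\cosh(\eta x)-c\eta\sinh(\eta|x|)+C\eta^2, \tag{6}$$

$$\mathbb E\sinh(\eta|D^n|)\le\sinh(\eta|x|)+C\eta. \tag{7}$$

*The law $\pi_p$ is invariant, has an exponential moment, and is not a point mass.*

**Proof:** The steps are bounded by $2K$ and have mean $2pu(x)-2(1-p)u(-x)$. By (A2), there are $c>0$ and $x_*>2K$ such that, for $|x|\ge x_*$, this mean points towards 0 and has modulus at least $2c$. For such $x$ and $\eta\le1$, Taylor's formula gives

$$\mathbb E\cosh(\eta D^1)\le\cosh(\eta x)-2c\eta\sinh(\eta|x|)+C_0\eta^2\cosh(\eta x),$$

$$\mathbb E\sinh(\eta|D^1|)\le\sinh(\eta|x|)-2c\eta\cosh(\eta x)+C_0\eta^2\cosh(\eta x),$$

where $C_0$ depends only on $K$. Since $\tanh t\ge\frac12\min(t,1)$, we can increase $x_*$ and choose $\eta_0$ so that $C_0\eta\le c\tanh(\eta x_*)$ for all $\eta\le\eta_0$. Then (6) and (7) hold with $C=0$ when $n=1$ and $|x|\ge x_*$.

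In particular $\mathbb E\cosh(\eta_0D^1)\le\theta\cosh(\eta_0x)+C_1$ for all $x$, with $\theta<1$. Hence $\mathbb E\cosh(\eta_0D^n)$ is bounded uniformly in $n$ and $|x|\le x_*$. Comparing power series gives

$$\cosh(\eta t)-1\le(\eta/\eta_0)^2\cosh(\eta_0t),\qquad \sinh(\eta|t|)\le(\eta/\eta_0)\cosh(\eta_0t).$$

So for $|x|\le x_*$ the left sides of (6) and (7) are $1+O(\eta^2)$ and $O(\eta)$, which proves both inequalities there.

For $|x|>x_*$, stop the chain when it enters $[-x_*,x_*]$. Until then both quantities are supermartingales, and the first step supplies the negative term of (6). By the strong Markov property, the remaining time adds at most $O(\eta^2)$ and $O(\eta)$ respectively.

The exponential moment passes to the limit $\pi_p$. This law is invariant because the transition kernel is weakly continuous. A point mass cannot be invariant, since $u>0$. $\square$

Let $m_p$ be the mean of $\pi_p$; it is $2G(p)$ in the notation of [9]. Let $Z_p$ have the law $\pi_p$ shifted to mean zero, and put $Z=Z_{1/2}$. The variable $Z$ is symmetric and $m_{1/2}=0$.

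### 2.2 The limit law is rarely normal

**Proposition 2.2** *Fix $v>0$. The law $\pi_p$ is normal with variance $v$ for at most countably many $p$.*

**Proof:** Suppose that there are uncountably many such $p$, and change the unit of rating so that $v=1$. Let $\nu_\theta$ be the law of $2U_D$ when $D$ is normal with mean $\theta$ and variance 1. Put

$$A_\theta(z)=\int\frac{e^{zt}-1}{z}\,\nu_\theta(dt)=\int_0^\infty e^{zt}\,\nu_\theta((t,\infty))\,dt.$$

This function is entire. On $\mathbb R$ it is positive, increasing and log-convex.

Testing the invariance of $\pi_p$ against $e^{\lambda D}$ gives

$$p\,\mathbb E\big[e^{\lambda D}(e^{2\lambda U_D}-1)\big]=(1-p)\,\mathbb E\big[e^{\lambda D}(1-e^{-2\lambda U_{-D}})\big].$$

The weight $e^{\lambda D}$ moves the mean of the normal law to $\theta=m_p+\lambda$. Thus, for all $\theta\ne m_p$,

$$Q_\theta(m_p)=\frac p{1-p},\qquad\text{where}\quad Q_\theta(x)=\frac{A_{-\theta}(x-\theta)}{A_\theta(\theta-x)}. \tag{8}$$

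It follows that the points $m_p$ are distinct. Any two of the real-analytic functions $Q_\theta$ therefore agree on an uncountable set, so they are all equal to one function $Q$. The choice $\theta=0$ shows that $\log Q$ is odd.

For $z>0$, the function $A_{-\theta}(-z)$ decreases while $zA_{-\theta}(-z)$ increases. For $\theta>|x|$, the ratio $A_{-\theta}(x-\theta)/A_{-\theta}(-\theta)$ thus lies between 1 and $\theta/(\theta-x)$. Consequently

$$\log Q(x)=\lim_{\theta\to+\infty}\big[\log A_{-\theta}(-\theta)-\log A_\theta(\theta-x)\big].$$

This is a limit of concave functions. Being concave and odd, $\log Q$ is linear, say $Q(x)=e^{\delta x}$.

The identity $A_0(z)=e^{\delta z}A_0(-z)$ now reads

$$\int\big(e^{zt}+e^{z(\delta-t)}\big)\,\nu_0(dt)=1+e^{\delta z}.$$

By uniqueness of Laplace transforms, $\nu_0$ is carried by $\{0,\delta\}$. So $2U_x\in\{0,\delta\}$ almost surely for almost every $x$, and then for every $x$ by (A1). The chain stays in $D^0+\delta\mathbb Z$ and cannot converge to a normal law. This contradicts (A3). $\square$

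## 3 Long matches and $N=3$ players

From now until the end of Section 4, leagues have two levels and parameter $p$. The *error* of a player is $y_i=R_i-m_p$ if he is strong, and $y_i=R_i$ if he is weak.

### 3.1 Long matches and knockouts

A *long match* is the idealized limit of many consecutive games between two players. It keeps the sum of their ratings and replaces the difference by an independent sample of its limit law. In terms of errors,

$$(y_i,y_j)\longmapsto\Big(\frac{y_i+y_j+\zeta}2,\ \frac{y_i+y_j-\zeta}2\Big). \tag{9}$$

Here $\zeta$ is a copy of $Z$ if the levels are equal, and of $Z_p$ if $i$ is strong and $j$ is weak. Whatever the rule, this is a step of the averaging process [2] with centred noise added.

A *programme* is a finite list of single games and long matches. Limits of laws are taken in the Wasserstein distance $W_1$, that is, against continuous functions of at most linear growth. The transition operators of a game and of a long match preserve this class of functions. Hence the final law of a programme depends continuously on its initial law.

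In a *knockout*, $2^n$ players of the same level are paired for long matches. One player of each pair, designated in advance, goes on to the next round. By (9), the last remaining player has error

$$2^{-n}\sum_{i=1}^{2^n}y_i+Y_n,\qquad Y_n=\sum_{k=1}^n2^{-k}\sum_{l=1}^{2^{k-1}}Z_{k,l}, \tag{10}$$

where the $Z_{k,l}$ are independent copies of $Z$. The series $Y_n$ converges in $L^2$ to a symmetric variable $Y$. Let $\mu$ be its law, and let $\mu_x$ be the law of $x+Y$. With independent copies on the right,

$$Y\overset{\text{law}}=\tfrac12(Y'+Y''+Z). \tag{11}$$

**Proposition 3.1 (Analyticity)** *The convolution of a bounded measurable function with $\mu$ is real-analytic, and each of its derivatives is bounded.*

**Proof:** Let $\phi(z)=\mathbb Ee^{zZ}$ and $v=\operatorname{Var}Z>0$, and write $z=\sigma+i\xi$. For $\eta$ small, Taylor's formula gives $\log|\phi(z)|\le v(\sigma^2-\xi^2/4)$ when $|z|\le3\eta$. For $|\sigma|\le\eta$,

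$$\mathbb Ee^{zY}=\prod_{k\ge1}\phi(z/2^k)^{2^{k-1}}.$$

The $k$-th factor has modulus at most $\phi(\sigma/2^k)^{2^{k-1}}\le\exp(v\sigma^22^{-k-1})$. If $|\xi|\ge2\eta$, choose $k\ge1$ with $\eta\le|\xi|/2^k\le2\eta$. For this $k$ the bound improves by the factor $\exp(-v\eta|\xi|/8)$. Thus $|\mathbb Ee^{zY}|\le Ce^{-c|\xi|}$.

Fourier inversion on the lines $\sigma=\pm\eta$ shows that $\mu$ has a density which extends holomorphically to a strip $|\operatorname{Im}t|<c/2$, where it is $O(e^{-\eta|\operatorname{Re}t|})$. Its convolution with a bounded function is bounded and holomorphic in that strip. Cauchy's estimates bound the derivatives. $\square$

### 3.2 Three players produce a second law

The next argument is in the spirit of Pólya's characterization of the normal law [14].

**Proposition 3.2** *For all but countably many $p$, some programme on at most three players, started from independent errors of law $\mu$, leaves a strong player with an error of law $\mu'\neq\mu$. The law $\mu'$ is centred and has an exponential moment.*

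**Proof:** We try two programmes of long matches. Both give centred laws with an exponential moment. Suppose that both give $\mu$.

The first is a long match between a strong and a weak player, which gives $\frac12(Y'+Y''+Z_p)$. Comparing cumulants with (11) shows that $Z_p$ and $Z$ have the same law.

In the second, three strong players play the long matches $\{1,2\}$, $\{2,3\}$, $\{1,2\}$, in this order. Player 1 ends with the error

$$\tfrac38(Y'+Y'')+\tfrac14Y'''+\tfrac18Z'+\tfrac14Z''+\tfrac12Z''',$$

where all six variables are independent. Let $\kappa_r$ be the $r$-th cumulant of $Y$. By (11), that of $Z$ is $(2^r-2)\kappa_r$. Hence

$$8^r\kappa_r=\big[2\cdot3^r+2^r+(2^r-2)(1+2^r+4^r)\big]\kappa_r,$$

that is, $(4^r-2\cdot3^r+2)\kappa_r=0$. The coefficient is positive for $r\ge3$, so $Y$ and $Z$ are normal.

Therefore $\pi_p$ is normal with variance $\operatorname{Var}Z$. By Proposition 2.2, this happens for at most countably many $p$. $\square$

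## 4 Round-robin tournaments for $N\gg1$

### 4.1 Any bias can be amplified

Consider all programmes, on any finite number of players, started from independent errors of law $\mu$. A law is *reachable* for a level if it is a limit of laws of final errors of players of that level. The parameter $p$ is *balanced* if all reachable laws have mean zero.

We shall use the following closure property. Start a programme from independent errors, each with a law reachable for the level of its player. Then every final error has a reachable law. Indeed, approximations of the initial laws can be prepared on disjoint sets of players, and the final law depends continuously on them.

**Proposition 4.1 (Amplification)** *If $p$ is not balanced, then $\mu_x$ is reachable for both levels, for every $x\in\mathbb R$.*

**Proof:** Suppose that a law with mean $x$ is reachable for one level. By (10) and the law of large numbers, $\mu_x$ is reachable for that level.

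Now let a player of the other level, with law $\mu$, play long matches against $n$ independent players with law $\mu_x$. His mean error becomes $(1-2^{-n})x$. Applying the first step and letting $n\to\infty$ shows that $\mu_x$ is reachable for his level too.

So the set $S$ of means of reachable laws equals the set of $x$ for which $\mu_x$ is reachable for both levels. It has three properties.

- It is closed, since $x\mapsto\mu_x$ is continuous.
- It is stable under halving, by a long match between the laws $\mu_x$ and $\mu$.
- It is stable under addition, because starting a programme from $\mu_x$ instead of $\mu$ shifts all final errors by $x$.

Since $p$ is not balanced, some programme produces a nonzero mean error. The total error is conserved, so this programme produces means of both signs. Hence $S=\mathbb R$. $\square$

### 4.2 Balanced parameters are exceptional

This is the central step. Changing the laws of a few entrants of a large knockout acts on the final player as a differential operator. The absence of bias then forces a differential equation on a smoothed version of $u$.

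**Proposition 4.2** *At most countably many $p$ are balanced.*

**Proof:** Put
$$f(x)=\mathbb E\,u(x+Y-Y'),\qquad g(x)=f(-x).$$
These functions do not depend on $p$. They are positive and bounded, and real-analytic by Proposition 3.1. By (A2), $g(x)\to0$ as $x\to-\infty$.

*Step 1: identities at the point $m_p$.* Let $p$ be balanced and outside the exceptional set of Proposition 3.2, and let $\mu'$ be the law given there. Laws with an exponential moment are determined by their moments. So there is a first order $\ell=\ell(p)\ge2$ at which the moments of $\mu'$ and $\mu$ differ. Define

$$F(y)=\mathbb E\big[p\,u(m_p+y-Y')-(1-p)\,u(-m_p-y+Y')\big].$$

This is the mean gain, in a single game, of a strong player with error $y$ against a weak player with error of law $\mu$. All derivatives of $F$ are bounded. Since $p$ is balanced, a strong player with a reachable law has mean error zero both before and after this game. Thus

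$$\int F\,d\lambda=0\quad\text{for every law $\lambda$ reachable for the strong level.} \tag{12}$$

Fix $k\ge0$, and consider a knockout of $2^n\ge k$ strong players with independent errors. Give each of the first $k$ players the law $\mu$ or $\mu'$, and all the others the law $\mu$. Apply (12) to the $2^k$ resulting laws and take the alternating sum. By (10),

$$\mathbb E\,(T_n^kF)\Big(Y_n+2^{-n}\sum_{i>k}y_i\Big)=0,\qquad T_nF(y)=2^{n\ell}\int F(y+2^{-n}t)\,(\mu'-\mu)(dt).$$

The operator $T_n$ commutes with differentiation. Let $c_\ell=\frac1{\ell!}\int t^\ell\,(\mu'-\mu)(dt)\ne0$. For every $\psi$ with bounded derivatives, Taylor's formula gives

$$\|T_n\psi\|_\infty\le C\|\psi^{(\ell)}\|_\infty,\qquad\|T_n\psi-c_\ell\psi^{(\ell)}\|_\infty\le C2^{-n}\|\psi^{(\ell+1)}\|_\infty.$$

Hence $T_n^kF\to c_\ell^kF^{(k\ell)}$ uniformly. Its argument converges in law to $Y$, so $\mathbb EF^{(k\ell)}(Y)=0$. Since $\mathbb EF(y+Y)=pf(m_p+y)-(1-p)g(m_p+y)$, we obtain

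$$p\,f^{(k\ell)}(m_p)=(1-p)\,g^{(k\ell)}(m_p)\qquad\text{for all }k\ge0. \tag{13}$$

*Step 2: a differential equation.* Suppose that uncountably many $p$ are balanced. Then (13) holds for uncountably many $p$ with the same $\ell$. Put $h=f/g$. The case $k=0$ gives $h(m_p)=(1-p)/p$. So the points $m_p$ are distinct and $h$ is not constant. By analyticity, (13) yields

$$f^{(k\ell)}=h\,g^{(k\ell)}\quad\text{on }\mathbb R,\qquad\text{for all }k\ge0.$$

Differentiate this identity $\ell$ times and compare it with the identity for $k+1$. Each function $\psi=g^{(k\ell)}$ is found to solve

$$(h\psi)^{(\ell)}-h\,\psi^{(\ell)}=0.$$

This is a linear differential equation of order $\ell-1$ with leading coefficient $\ell h'$. On an interval where $h'\ne0$, its solutions form a space of dimension $\ell-1$. The $\ell$ functions $g,g^{(\ell)},\dots,g^{((\ell-1)\ell)}$ are therefore linearly dependent on that interval, and on $\mathbb R$ by analyticity.

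So $g$ solves a nontrivial linear differential equation with constant coefficients. Being bounded on $\mathbb R$, it is a finite sum $\sum c_je^{i\omega_jx}$ with real frequencies. Such a sum tends to 0 at $-\infty$ only if it vanishes identically. This contradicts $g>0$. $\square$

### 4.3 A bound independent of the lengths of the matches

It remains to replace programmes by real seasons. A *block* is a nonempty run of consecutive games between the same two players. The proof below uses a sum of hyperbolic cosines as a Lyapunov function, as in [12].

**Proposition 4.3** *Fix a league and an integer $B$. There is a constant $C_*$ with the following property. If the season consists of at most $B$ blocks and $\sum R_i^0=0$, then the ratings $\widetilde R^s$ at the start of any given block of season $s$ satisfy $\limsup_s\mathbb E|\widetilde R^s|^2\le C_*$.*

**Proof:** Take constants in Proposition 2.1 that are valid for all pairs. Put $V=\sum_i\cosh(2\eta R_i)$ and $z_i=\sinh(2\eta R_i)$. In a block between $i$ and $j$, the sum $\Sigma=R_i+R_j$ is constant. With $D=R_i-R_j$,

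$$\cosh(2\eta R_i)+\cosh(2\eta R_j)=2\cosh(\eta\Sigma)\cosh(\eta D),\qquad d:=|z_i-z_j|=2\cosh(\eta\Sigma)\sinh(\eta|D|).$$

Let primes denote values at the end of the block. Since $2\cosh(\eta\Sigma)\le V$, inequalities (6) and (7) give

$$\mathbb EV'\le(1+C\eta^2)\,\mathbb EV-c\eta\,\mathbb Ed,\qquad\mathbb Ed'\le\mathbb Ed+C\eta\,\mathbb EV. \tag{14}$$

The number $\sinh(\eta\Sigma)$ lies between $z_i$ and $z_j$ both before and after the block. So each of $z_i,z_j$ moves by at most $d+d'$.

Consider one season. Let $v$ and $v^+$ be the values of $\mathbb EV$ at its start and end, and let $\Delta$ be the sum of $\mathbb Ed$ over its blocks. For $\eta$ small in terms of $B$, (14) gives $\mathbb EV\le2v$ at the start of every block, and

$$v^+\le(1+2CB\eta^2)v-c\eta\Delta.$$

Summed over the blocks, the expected displacement of any $z_i$ is at most $2\Delta+2CB\eta v$. Every pair has a block. Hence, at the start of the season,

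$$\mathbb E|z_i-z_j|\le5\Delta+4CB\eta v\qquad\text{for all }i,j.$$

As $\sum R_i=0$, we have $\max_i|z_i|\le\max_{i,j}|z_i-z_j|$. Also $V\le N+\sum|z_i|$. Thus $v\le C_1(1+\Delta+\eta v)$, with $C_1$ independent of $\eta$ and of the block lengths. For $\eta$ small enough, $\Delta\ge v/(2C_1)-1$ and

$$v^+\le\Big(1-\frac{c\eta}{4C_1}\Big)v+c\eta.$$

Iterating over the seasons gives $\limsup\mathbb EV\le8C_1$ at the start of every block. This bounds the second moments. $\square$

### 4.4 Proof of Theorem 1.1

By Proposition 4.2, we may assume that $p$ is not balanced.

**The league** By Proposition 4.1 there are finitely many programmes with the following property. For each $x\in[-M,M]$, one of them, started from independent errors of law $\mu$, gives a weak player 1 a mean error within $\varepsilon/3$ of $x+m_p$. By adding idle players, we may assume that all these programmes use the same $q=2^r$ players, including an idle strong player 2. The final value of $\mathbb E(R_1-R_2)$ is then within $\varepsilon/3$ of $x$.

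Replace each of the $q$ players by a club of $2^n$ players of the same level, with the original player as its captain. This is our league.

**The ideal calendar** It has three stages.

1. For each $l\le2^n$, label the $l$-th members of the $q$ clubs by the vertices of the cube $\{0,1\}^r$. They play long matches along all edges of the first direction, then of the second, and so on.
2. Each club plays a knockout whose last player is its captain.
3. The captains play the programme chosen for $x$.

By (9), stage 1 gives each player the average initial error of his cube, plus a centred noise of finite variance. The noise vectors of different cubes are independent and identically distributed.

Let $\bar y$ be the average initial error of the league. By (10), after stage 2 the error of each captain is the sum of $\bar y$, an average of $2^n$ such noises, and a copy of $Y_n$. The copies of $Y_n$ are independent. So the joint law of the captains' errors minus $\bar y$ does not depend on the initial ratings, and it tends to $\mu^{\otimes q}$ as $n\to\infty$.

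Fix $n$ large, the same for all the programmes. The value of $\mathbb E(R_1-R_2)$ after stage 3 is then a constant $H$, independent of the initial ratings, with $|H-x|\le2\varepsilon/3$.

**The real season** Replace each long match by a block of $L$ games. Let $H_L(R)$ be the mean of $R_1-R_2$ after the three stages, starting from ratings $R$. We claim that

$$H_L\to H\ \text{ locally uniformly},\qquad|H_L(R)|\le C(1+|R|), \tag{15}$$

with $C$ independent of $L$.

We argue backwards through the finite list of matches. Suppose that continuous functions $F_L$ converge to $F$ in the sense of (15). A single game preserves such convergence, because its steps are bounded. For a block of $L$ games, letting $\eta\to0$ in (7) gives $\mathbb E|D^L|\le|D^0|+C$, which preserves the linear bound. For initial ratings in a compact set, (6) gives uniform integrability. Up to an arbitrarily small error, we may then replace $F_L$ and $F$ by one bounded Lipschitz function. For that function, (A3) gives locally uniform convergence to the result of a long match. This proves (15).

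Now put one block for each pair of players before stage 1. Choose the lengths of these blocks so that all pairs meet equally often in total. The result is a season whose number of blocks does not depend on $L$.

By translation invariance we may assume that $\sum R_i^0=0$. Let $\widetilde R^s$ be the ratings at the start of stage 1 in season $s$, so that $\mathbb E(R_1^s-R_2^s)=\mathbb EH_L(\widetilde R^s)$. By (15) and Proposition 4.3, for every $A\ge1$,

$$\limsup_s\big|\mathbb E(R_1^s-R_2^s)-H\big|\le\sup_{|R|\le A}|H_L(R)-H|+\frac{C'}A.$$

The constant $C'$ depends neither on $L$ nor on the initial ratings. Choosing $A$ and then $L$ large makes the right side at most $\varepsilon/3$. This proves (4). $\square$

## 5 $N$ players on a ratio scale

Theorem 1.2 is the union of Propositions 5.1 and 5.3.

### 5.1 The proportional rule

**Proposition 5.1** *If $a$ is constant and $p_{ij}=\gamma_i/(\gamma_i+\gamma_j)$, the system is unbiased. It satisfies (5) when $\beta<1$.*

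**Proof:** Put $z_i=\mathbb EX_i/\gamma_i$. In a game against $j$, the mean gain of $i$ is $a(p_{ij}\mathbb EX_j-p_{ji}\mathbb EX_i)$. So $z_i$ becomes $z_i+ap_{ji}(z_j-z_i)$, and symmetrically for $z_j$. A season therefore acts on $z$ by a stochastic matrix with positive entries, and $z$ converges to a constant vector. The constant is 1, because $\sum\gamma_iz_i$ is conserved.

For (5), count time in games and fix a player $k$ and a time $n$. For $t\le n$, the conditional mean of $X_k^n$ at time $t$ is $\langle v^t,X^t\rangle$, where $v^t$ is deterministic and $v^n=e_k$. If game $t$ is between $i$ and $j$, and $\delta_t=v_i^t-v_j^t$, then

$$v_i^{t-1}=v_i^t-ap_{ji}\delta_t,\qquad v_j^{t-1}=v_j^t+ap_{ij}\delta_t.$$

This backward step decreases $\sum_l\gamma_lv_l^2$ by $a(2-a)\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j}\delta_t^2$. These decreases add up to at most $\gamma_k$.

Let $Q_\tau=\sup_{t\ge\tau}\max_l\mathbb E(X_l^t/\gamma_l)^2$, which is finite. For $t>\tau$, the increment of the martingale $\langle v^t,X^t\rangle$ has second moment

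$$a^2p_{ij}p_{ji}\,\delta_t^2\,\mathbb E(X_i^{t-1}+X_j^{t-1})^2\le a^2\gamma_i\gamma_j\,\delta_t^2\,Q_\tau.$$

The sum of these terms is at most $\frac{2a}{2-a}(\max\gamma)\gamma_kQ_\tau\le\beta\gamma_k^2Q_\tau$. By the first paragraph, $\langle v^\tau,X^\tau\rangle\to\gamma_k$ boundedly as $n\to\infty$. Hence $Q_\infty=\lim_\tau Q_\tau$ satisfies $Q_\infty\le1+\beta Q_\infty$, which gives (5). $\square$

### 5.2 Adding a very strong player

Assume from now on that $(a,w)$ is unbiased. Let $\mathbb E_k$ denote expectation when player $k$ starts with one point and all the others with none. Put $\mathbf E=\sum_k\gamma_k\mathbb E_k$. The next proposition turns the long-run hypothesis into exact identities in finite time.

**Proposition 5.2** *For all strengths and every finite list of games, round-robin or not, the final ratings satisfy $\mathbf EX=\gamma$.*

**Proof:** A cyclic shift of a season is a season. So the mean ratings converge to the strengths at every fixed position in the season.

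Let $a_*=\min a>0$. For two players of strengths $r$ and 1, the mean gain of the first in a game is at least $w(r)a_*\mathbb EX_2-\mathbb EX_1$. This gain tends to 0, so $w(r)\le r/a_*$.

Let $F(X)$ be the vector of mean ratings after the given list, starting from $X$. It is continuous and homogeneous of degree one. For every $\eta>0$ there is $C_\eta$ such that

$$\Big|F(X)-\sum_kX_kF(e_k)\Big|\le\eta\sum_kX_k+C_\eta\sum_{i<j}\min(X_i,X_j). \tag{16}$$

Indeed, on the unit simplex the last sum vanishes only at the vertices, and the left side vanishes there too.

Add one player of strength $\Gamma$. Consider a season that ends with $L$ games of each original player against this newcomer, followed by the given list. Let $X$ be the ratings of the original players just before the list. As the number of seasons grows, both $\mathbb EX$ and $\mathbb EF(X)$ tend to $\gamma$.

A player who loses all his $L$ games has his rating multiplied by at most $(1-a_*)^L$. The probability that $i$ and $j$ both win at least one of these games is $O(L^2/\Gamma^2)$, and every rating is $O(\Gamma)$. Hence

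$$\limsup\mathbb E\min(X_i,X_j)\le(1-a_*)^L(\gamma_i+\gamma_j)+O(L^2/\Gamma).$$

Take expectations in (16) and pass to the limit in the number of seasons. Then let $\Gamma\to\infty$, $L\to\infty$ and $\eta\to0$, in this order. This gives $\gamma=\sum_k\gamma_kF(e_k)$. $\square$

### 5.3 Uniqueness

**Proposition 5.3** *If $(a,w)$ is unbiased, then $w(r)=r/(1+r)$ and $a$ is constant.*

**Proof:** Put $\alpha=a(0)$ and $\zeta=a-\alpha$. For a list of one game, Proposition 5.2 gives $\gamma_2p_{12}\alpha=\gamma_1p_{21}\alpha$. So $w(r)=r/(1+r)$.

Apply Proposition 5.2 to a list, and then to the same list followed by a game between $i$ and $j$. The mean transfer in this last game vanishes under $\mathbf E$, and so does $\mathbf E(\gamma_iX_j-\gamma_jX_i)$. Hence, after any list,

$$\gamma_i\,\mathbf E\big[\zeta(X_i/X_j)X_j\big]=\gamma_j\,\mathbf E\big[\zeta(X_j/X_i)X_i\big]. \tag{17}$$

Both integrands vanish when $X_iX_j=0$.

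**Relays** A *relay* from a player is a list of games involving only him and new players. Its last game brings in one more new player, called the *exit*. Consider the list made of a game between players 1 and 2, a relay from 1 and a disjoint relay from 2. Let $i$ and $j$ be the exits. Give them arbitrary strengths, and give strength 1 to everybody else.

Both exits end with positive ratings only if the initial point belongs to player 1 or 2, who then loses the first game. After that game, $(X_1,X_2)$ is $(1-\alpha,\alpha)$ or $(\alpha,1-\alpha)$, with equal weights. By homogeneity, the relays deliver $X_i=\Lambda_1X_1$ and $X_j=\Lambda_2X_2$. The random factors $\Lambda_1,\Lambda_2$ take finitely many values and are independent of the first game. We condition them to be positive.

The strengths $\gamma_i,\gamma_j$ enter the two expectations in (17) only through a common factor, the probability that both exits win their games. Since $\gamma_i/\gamma_j$ is arbitrary, both expectations vanish. With $c=(1-\alpha)/\alpha$, the first one gives

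$$\mathbb E\big[\Lambda_2\,\chi(\Lambda_1/\Lambda_2)\big]=0,\qquad\chi(r)=\alpha\,\zeta(cr)+(1-\alpha)\,\zeta(r/c). \tag{18}$$

We use two observations.

- **(a)** If $\chi$ vanishes at all possible values of $\Lambda_1/\Lambda_2$ except perhaps one, then by (18) it vanishes at that one too.
- **(b)** If $\chi$ vanishes on a set invariant under multiplication by $c^{\pm1}$, then so does $\zeta$. Indeed $\zeta(c^2r)=-c\,\zeta(r)$ on that set. For $c=1$ the claim is immediate. For $c\ne1$ it follows by iteration, because $\zeta$ is bounded.

**A first set of zeros** We build relays from two moves of a current holder, who is initially player 1 or 2.

- In a *pass*, the holder meets a new player, who becomes the holder. The holder's rating is multiplied by $\alpha$ or 0.
- In a *stay*, the holder meets a new player and remains the holder. The factor is 1 or $1-\alpha$.

With passes only, (a) gives $\chi(\alpha^k)=0$ for all $k\in\mathbb Z$. Insert $l$ stays in one of the two relays. By (a) and induction on $l$, we get $\chi(\alpha^k(1-\alpha)^{\pm l})=0$. So $\chi$ vanishes on the multiplicative group $\mathcal G$ generated by $\alpha$ and $1-\alpha$. By (b), $a=\alpha$ on $\mathcal G$.

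**A dense set of zeros** Fix $n\ge1$ and introduce a third move, the *loop*. The holder starts a chain of $n$ passes, then meets the last player of the chain, and remains the holder.

If all $n$ passes transmit points, these two players meet with $1-\alpha$ and $\alpha^n$ times the holder's original rating. Their ratio lies in $\mathcal G$, so the loser pays the fraction $\alpha$. If some pass fails, the last player has nothing. Thus the factor of a loop is

$$1,\quad1-\alpha,\quad(1-\alpha)^2\quad\text{or}\quad(1-\alpha)\,\omega,\qquad\text{where }\ \omega=1+\frac{\alpha^{n+1}}{1-\alpha}.$$

We show by induction on $l$ that $\chi$ vanishes on $\omega^{\pm l}\mathcal G$. Insert $l$ loops in one relay. Outcomes with fewer than $l$ factors $\omega$ contribute nothing to (18), by the induction hypothesis. The other values of $\Lambda_1/\Lambda_2$ are $((1-\alpha)\omega)^{\pm l}$ times the values produced by the passes and stays. The induction of the previous paragraph then applies without change.

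As $n\to\infty$, $\omega$ decreases to 1. The zeros of the continuous function $\chi$ are therefore dense in $(0,\infty)$, so $\chi=0$. By (b), $\zeta=0$. $\square$

## Conclusion

We have studied whether a zero-sum rating system can have the true strengths as its long-run means in every multiple round-robin.

- On the Elo scale this is impossible under (A1)–(A3), for any bonus function, any randomization and any strictly increasing true curve. The calendar can even reverse the mean ratings of two players by an arbitrary margin.
- On the ratio scale of Section 1.3, it holds exactly for a fixed fractional stake and Bradley–Terry probabilities. When that fraction is small compared with $\min\gamma/\max\gamma$, the long-run mean square relative error is small, uniformly in the number of players and the calendar.

The leagues of Theorem 1.1 are large, their calendars are specially designed, and the proof gives no bound on their size. The theorem does not cover rules whose stakes lie in a lattice, since these fail (A3), nor integer-valued systems such as Urnings [3]. It also makes no claim about two isolated players. We do not know whether some convergent Elo-type rule is exactly unbiased when the schedule is restricted to single round-robins or to uniformly random matchmaking.
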